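\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{remark}{\bf Remark}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}

\title{Network Topology Inference from Few Spectral Templates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a sparse graph from some of its eigenvectors, or \emph{spectral templates}, when the eigenvalues are unknown. Segarra, Marques, Mateos and Ribeiro proved that an $\ell_1$ relaxation finds the sparsest consistent graph if a dual certificate exists, and asked which random graphs admit one. We observe that connected regular graphs other than cliques never do. After changing the normalization in the relaxation, we prove that it is tight for weighted, locally tree-like expanders with delocalized eigenvectors and no approximate symmetries. This covers Erd\H{o}s--R\'enyi and random regular graphs with $N$ nodes and degree $\log^{10}N\le d\le N^{1/80}$. For these graphs, given the leading eigenvector and $K$ eigenvectors chosen at random, we determine two thresholds up to powers of $\log N$. The true graph becomes the sparsest consistent one at $K\approx d$, and the relaxation becomes exact at $K\approx d^2$. After rounding, recovery remains exact under adversarial errors of size $1/(d\sqrt N\operatorname{polylog}N)$ in every entry of the templates.
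\end{abstract}

\section{Introduction}

When white noise diffuses over a network, the covariance of the resulting signal shares its eigenvectors with the graph-shift operator (GSO). The eigenvalues are changed by a filter that is usually unknown. Segarra, Marques, Mateos and Ribeiro \cite{SMMR} therefore proposed to infer the network as the sparsest GSO having the observed eigenvectors. Their main theorem \cite[Theorem~1]{SMMR} states that an $\ell_1$ relaxation solves this problem under a rank condition and a bound on a dual certificate. Both conditions involve the unknown support, and the authors left open which random graphs satisfy them. Their results for noisy and incomplete templates rest on similar conditions. They do not say how many templates, or what accuracy, a graph of a given size and degree requires.

We prove a recovery theorem that needs no certificate, and we verify its hypotheses for sparse Erd\H{o}s--R\'enyi (ER) and random regular graphs of degree $d$. The relaxation keeps the objective of \cite{SMMR}, but it normalizes the largest weight at the first node instead of the sum of the weights there. Some change is necessary, because the original relaxation cannot identify these regular graphs. With high probability, the leading eigenvector and $d^2\operatorname{polylog}N$ random ones make the new relaxation exact, and the exponent $2$ cannot be lowered. Thus, at polylogarithmic degree, linear programming recovers the whole graph from polylogarithmically many of its $N$ eigenvectors.

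Certificate conditions like those of \cite{SMMR} have since been derived for joint inference of several graphs \cite{Navarro} and for product graphs \cite{Product}. Liu, Zhu and So \cite{LogSpecT} replace the normalization by a logarithmic barrier on the degrees. They prove convergence of the finite-sample program to its population version, whose solution need not be unique. The closest result for random graphs is due to De Castro, Espinasse and Rochet \cite{DER}. They show that, above the connectivity threshold, almost every weighting of an ER graph is determined up to scale by all of its eigenspaces. This does not cover prescribed weights, such as unit weights, or missing eigenvectors. The reconstruction method for truncated embeddings in \cite{Leak} uses eigenvalues as well. We know of no earlier proof that an $\ell_1$ relaxation recovers a random graph from $o(N)$ eigenvectors alone.

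Several of our tools are borrowed. Fixing one coordinate at a time to find a sparse vector in a subspace is the method of \cite{SWW,DH}. The commutator was used as a measure of fit in \cite{DER}. We eliminate the unknown eigenvalues with the cross relation from blind channel identification \cite{XLTK}. Our treatment of nearby nodes is related to the analysis of kernels on non-backtracking walks in \cite{Anantharaman}, and condition G-4) below is a multistep version of the robust asymmetry of random graphs \cite{KSV}. The sampling bound uses Maurey's empirical method at several scales, as in \cite{RV,HR}. The main new step is Proposition~\ref{P:comm}: a nonnegative matrix with bounded row sums that almost commutes with the adjacency matrix is close to a polynomial in it of bounded degree.

Section~\ref{S:problem} states the problem and the assumptions. Section~\ref{S:exact} proves the deterministic recovery theorem (Theorem~\ref{T:main}). Section~\ref{S:imperfect} treats noise and random subsets of templates, including the lower bounds. Section~\ref{S:random} derives the thresholds for random graphs (Theorem~\ref{T:random}).

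\smallskip
\noindent\emph{Notation:} As in \cite{SMMR}, $\|X\|_p$ is the entrywise $\ell_p$ norm, $\|X\|_0$ counts nonzero entries, and $\|X\|_{M(p)}$ is the induced norm. Thus $\|X\|_{M(\infty)}$ is the largest $\ell_1$ norm of a row, and it bounds $\|X\|_{M(2)}$ if $X$ is symmetric. The Frobenius norm and inner product are $\|\cdot\|_\F$ and $\langle\cdot,\cdot\rangle$. The distance $\dist(x,y)$ counts edges and ignores weights. An event holds with high probability (w.h.p.) if its probability tends to one as $N\to\infty$.

\section{Problem Statement}\label{S:problem}

Let $G$ be a connected undirected graph on $\{1,\dots,N\}$ with positive weights and no loops. Write its adjacency matrix as $A=\sum_k\alpha_kv_kv_k^T$, where the $v_k$ are orthonormal, $\alpha_1$ is the largest eigenvalue, and $v_1>0$. We observe $v_k$ for $k$ in a set $\Omega$, and \emph{we always assume $1\in\Omega$}. Let $\cS$ be the set of symmetric nonnegative matrices with zero diagonal. The shifts consistent with the templates form the polyhedral cone
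\[
\cK:=\{S\in\cS:\ \text{for each }k\in\Omega\text{ there is }\lambda_k\text{ with }Sv_k=\lambda_kv_k\}.
\]
Up to scale, the sparsest shift $S_0^*$ of \cite{SMMR} is the solution of
\begin{equation}\label{E:l0}
\min\ \|S\|_0\quad\text{s. to}\quad S\in\cK,\quad \max\nolimits_jS_{j1}=1 .
\end{equation}
The relaxation analyzed in \cite[Theorems~1 and~3]{SMMR} is
\begin{equation}\label{E:old}
\min\ \|S\|_1\quad\text{s. to}\quad S\in\cK,\quad \textstyle\sum_jS_{j1}=1 .
\end{equation}

\begin{proposition}\label{P:regular}
If $G$ is unweighted, regular and not complete, then \eqref{E:old} has more than one solution, even when all templates are known.
\end{proposition}
\begin{IEEEproof}
Here $v_1$ is constant. Every feasible $S$ therefore has all row sums equal to $1$, and $\|S\|_1=N$. Both a multiple of $A$ and $(\mathbf 1\mathbf 1^T-I)/(N-1)$ are feasible.
\end{IEEEproof}

The conditions of \cite[Theorems~1 and~3]{SMMR} imply uniqueness, so they fail for all these graphs. We study instead
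\begin{equation}\label{E:l1}
\min\ \|S\|_1\quad\text{s. to}\quad S\in\cK,\quad \max\nolimits_jS_{j1}=1 .
\end{equation}
Since $\cK$ is a cone, a solution $S_1^*$ is found by solving the $N-1$ linear programs with normalization $S_{j1}=1$, $j\ge2$, and keeping the best. The target is $\bar A:=A/\max_jA_{j1}$, which equals $A$ for unweighted graphs.

\subsection{Assumptions on the graph}

Call a node \emph{tame} if the nodes within distance $25$ of it induce a tree. Fix $\kappa\ge1$. From now on, $c$ and $C$ denote positive constants that depend only on $\kappa$ and may change between occurrences. Let $d\le N^{1/80}$ be sufficiently large in terms of $\kappa$. We call $G$ \emph{admissible} if the following hold.

\smallskip
\noindent\emph{G-1)} Every node has between $d/2$ and $2d$ neighbors. The edge weights and the entries of $\sqrt N\,v_1$ lie in $[1/\kappa,\kappa]$.

\noindent\emph{G-2)} $|\alpha_k|\le\kappa\sqrt d$ for all $k\ne1$.

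\noindent\emph{G-3)} Any two nodes have at most two common neighbors, and at most $d^{52}$ nodes are not tame.

\noindent\emph{G-4)} For any permutations $\pi,\sigma$ of the nodes, at most $\kappa Nd^6$ pairs $(x,x')$ satisfy
\begin{equation}\label{E:link}
\dist(x,\pi(x))>22,\qquad \dist(x,x')\le11,\qquad \dist(\pi(x),\sigma(x'))\le11 .
\end{equation}

There are about $Nd^{11}$ pairs at distance at most $11$. Condition G-4) says that maps which move nodes far away keep few of these pairs close.

By G-1), $d/(2\kappa)\le\alpha_1\le2\kappa d$. Separating the leading eigenvalue from the others gives, for any matrix $X$ and $0\le j\le11$,
\begin{equation}\label{E:power}
\|A^jX\|_\F,\ \|XA^j\|_\F\ \le\ Cd^{j/2}\|X\|_\F+Cd^{j}\|X\|_{M(2)} .
\end{equation}

\subsection{Assumptions on the templates}

The templates enter through two parameters. The first is the coherence $\mu:=N\max_{1\le k\le N}\|v_k\|_\infty^2\ge1$. The second is the least $\gamma\ge0$ such that
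\begin{equation}\label{E:gamma}
\frac1N\sum_{k=1}^N(v_k^TBv_k)^2\le16\max_{k\in\Omega}\,(v_k^TBv_k)^2+\frac{\gamma^2}{N^2}\|B\|_1^2
\qquad\text{for all }B\in\mathbb R^{N\times N}.
\end{equation}
Enlarging $\Omega$ cannot increase $\gamma$. When all templates are known, as in \cite[Theorem~1]{SMMR}, we have $\gamma=0$.

\section{Topology Inference from Noiseless Templates}\label{S:exact}

In this section and the next, $G$ is admissible. We first describe the matrices that almost commute with $A$. We then show that every feasible shift is such a matrix, and deduce exact recovery.

\subsection{Matrices that almost commute with the shift}

Let $\cW_\ell$ be the set of non-backtracking walks of length $\ell$, so that $\cW_0$ is the node set. For a walk $w$, deleting the first node gives $w^+$ and deleting the last gives $w^-$. For $F:\cW_\ell\to\mathbb R$, let $\bar F$ be its mean and put
\[
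\cD(F):=\sum_{w\in\cW_{\ell+1}}\big(F(w^+)-F(w^-)\big)^2 .
\]

\begin{lemma}\label{L:poincare}
If $\ell\le23$ and $F:\cW_\ell\to\mathbb R$ is invariant under reversal of walks, then $\sum_p(F(p)-\bar F)^2\le C\,\cD(F)/d$.
\end{lemma}
\begin{IEEEproof}
For $\ell=0$, put $\psi(x)=F(x)v_1(x)$. By G-2),
\[
\tfrac12\sum_{x,y}A_{xy}v_1(x)v_1(y)\big(F(x)-F(y)\big)^2=\psi^T(\alpha_1I-A)\psi\ge cd\,\min_b\sum_xv_1(x)^2(F(x)-b)^2 ,
\]
and the claim follows from G-1).

Let $\ell\ge1$. For $r\in\cW_{\ell-1}$, the sets $I_r=\{p\in\cW_\ell:p^+=r\}$ and $O_r=\{p\in\cW_\ell:p^-=r\}$ each have between $d/3$ and $2d$ elements. The pairs $(w^-,w^+)$ with $w\in\cW_{\ell+1}$ are exactly the elements of $\bigcup_rI_r\times O_r$, except that for $\ell=1$ an edge is never paired with its reversal. Those missing pairs have equal values of $F$. Hence
\[
\cD(F)=\sum_r\sum_{(p,p')\in I_r\times O_r}\big(F(p)-F(p')\big)^2 .
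\]
The average of the summand over $I_r\times O_r$ is the sum of the variances of $F$ on the two sets and the squared difference of the two means. Let $\phi(r)$ be the midpoint of these means. Then
\begin{equation}\label{E:mid}
\sum_{p\in\cW_\ell}\Big[\big(F(p)-\phi(p^+)\big)^2+\big(F(p)-\phi(p^-)\big)^2\Big]\le 6\,\cD(F)/d ,
\end{equation}
so $\cD(\phi)\le12\,\cD(F)/d$. The function $\phi$ is invariant under reversal, and induction gives $\sum_r(\phi(r)-\bar\phi)^2\le C\,\cD(F)/d^2$. Combining this with \eqref{E:mid} and $|O_r|\le2d$ yields $\sum_p(F(p)-\bar\phi)^2\le C\,\cD(F)/d$. Replacing $\bar\phi$ by $\bar F$ can only decrease the sum.
\end{IEEEproof}

\begin{proposition}\label{P:comm}
Let $Y$ be symmetric, with $\|Y\|_{M(\infty)}\le1$ and $Y_{xy}\ge0$ whenever $\dist(x,y)\ge2$. Then there is a polynomial $q(A)=\sum_{\ell=0}^{23}b_\ell(A/d)^\ell$ with $|b_\ell|\le C$ such that
\[
\|Y-q(A)\|_\F^2\le C\theta,\qquad\text{where}\quad\theta:=\frac{\|AY-YA\|_\F^2}{d}+\frac N{d^3}.
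\]
\end{proposition}
\begin{IEEEproof}
Write $R=AY-YA$, and note that $\theta\ge d^{77}$. We first bound $Y$ on distant pairs, and then work inwards one distance at a time.

\emph{Step 1: distant pairs.} Let $X$ agree with $Y$ on pairs of tame nodes at distance more than $23$, and vanish elsewhere. Then $X$ is symmetric and nonnegative. Let $T$ be the $0/1$ matrix of pairs at distance exactly $11$. We test $A^{11}Y$ and $YA^{11}$ against $TX$.

Suppose $T_{x'x}X_{xy}>0$. Any $z$ with $(A^{11})_{x'z}>0$ lies within distance $22$ of $x$, so $\dist(z,y)\ge2$ and $Y_{zy}\ge0$. Keeping only the term $z=x$ gives $(A^{11}Y)_{x'y}\ge cX_{xy}$. A tame node has at least $cd^{11}$ nodes at distance $11$. Therefore
\begin{equation}\label{E:lower}
\langle A^{11}Y,TX\rangle\ge cd^{11}\|X\|_\F^2 .
\end{equation}

Next we claim that
\begin{equation}\label{E:upper}
\langle YA^{11},TX\rangle\le\sum_{x,y,x',y'}X_{xy}\,T_{x'x}\,|Y_{x'y'}|\,(A^{11})_{y'y}\le CNd^8 .
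\end{equation}
In a nonzero term $y$ is tame, so the walks counted by $(A^{11})_{y'y}$ lie in a tree. Thus $j=\dist(y,y')$ is odd, and exactly $(11-j)/2$ steps of such a walk lead away from $y'$. This gives $(A^{11})_{y'y}\le Cd^{(11-j)/2}$.

For the terms with $j\le5$, use $\sum_{x'}|Y_{x'y'}|\le1$ and $\|X\|_1\le N$. There are at most $(2d)^j$ choices of $y'$, so these terms total at most $CN\sum_{j\le5}d^{(11+j)/2}\le CNd^8$.

For the terms with $j\ge7$ we have $(A^{11})_{y'y}\le Cd^2$. Both $X$ and $(|Y_{xy}|)$ are doubly substochastic. By the Birkhoff--von Neumann theorem, each is bounded entrywise by a convex combination of permutation matrices. In the bound for $X$ we may keep only the pairs at distance more than $22$. Condition G-4) then bounds these terms by $Cd^2\cdot\kappa Nd^6$, which proves \eqref{E:upper}.

Now $A^{11}Y-YA^{11}=\sum_{i=0}^{10}A^iRA^{10-i}$ and $\|R\|_{M(2)}\le Cd$. Also $0\le TX\le CA^{11}X$ entrywise, and $\|X\|_{M(2)}\le1$. By \eqref{E:power},
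\[
\|A^{11}Y-YA^{11}\|_\F\le Cd^5\|R\|_\F+Cd^{11}\le Cd^{11/2}\sqrt\theta,\qquad
\|TX\|_\F\le Cd^{11/2}\big(\|X\|_\F+\sqrt\theta\big).
\]
Subtract \eqref{E:upper} from \eqref{E:lower} and apply Cauchy--Schwarz. This gives $\|X\|_\F^2\le C\theta+C\sqrt\theta\,\|X\|_\F$, hence $\|X\|_\F^2\le C\theta$. The rows and columns of nodes that are not tame add at most $2d^{52}$. We conclude that
\begin{equation}\label{E:far}
\sum_{\dist(x,y)>23}Y_{xy}^2\le C\theta .
\end{equation}

\emph{Step 2: nearby pairs.} Let $0\le\ell\le23$, and suppose that $Z$ is symmetric with
\begin{equation}\label{E:ind}
AZ-ZA=R,\qquad\|Z\|_{M(\infty)}\le C,\qquad\sum_{\dist(x,y)>\ell}Z_{xy}^2\le C\theta .
\end{equation}
By \eqref{E:far}, this holds for $\ell=23$ and $Z=Y$. We find $|b_\ell|\le C$ such that $Z-b_\ell(A/d)^\ell$ satisfies \eqref{E:ind} with $\ell-1$ in place of $\ell$. Doing so $24$ times proves the proposition.

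For a walk $p$ from $x$ to $y$, write $Z[p]=Z_{xy}$ and $R[p]=R_{xy}$, and let $\omega(p)$ be the product of its edge weights. Define $F(p)=Z[p]/\omega(p)$ on $\cW_\ell$. For $w=(x_0,\dots,x_{\ell+1})\in\cW_{\ell+1}$, expanding the commutator gives
\[
R[w]=\omega(w)\big(F(w^+)-F(w^-)\big)+\sum_{z\ne x_1}A_{x_0z}Z_{zx_{\ell+1}}-\sum_{z\ne x_\ell}Z_{x_0z}A_{zx_{\ell+1}} .
\]
The two sums run over the at most $4d$ extensions of $w$ to a walk in $\cW_{\ell+2}$. Each walk in $\cW_{\ell+2}$ extends two walks $w$. By Cauchy--Schwarz,
\[
\cD(F)\le C\sum_{w\in\cW_{\ell+1}}R[w]^2+Cd\sum_{u\in\cW_{\ell+2}}Z[u]^2 .
\]
A non-backtracking walk of length at most $25$ from a tame node is the unique shortest path between its ends. At most $Cd^{52+25}\le C\theta$ walks of these lengths start at other nodes, and the entries of $R$ and $Z$ are bounded by $C$. Hence $\cD(F)\le C\|R\|_\F^2+Cd\theta\le Cd\theta$. Lemma~\ref{L:poincare} gives $\sum_p(F(p)-\bar F)^2\le C\theta$.

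The same division of walks shows that $\sum_p|F(p)|\le CN$. Since $|\cW_\ell|\ge cNd^\ell$, the number $b_\ell:=d^\ell\bar F$ is bounded by $C$. Subtracting $\bar FA^\ell$ from $Z$ preserves the first two properties in \eqref{E:ind} and changes no entry at distance more than $\ell$. If $x$ is tame and $p\in\cW_\ell$ joins $x$ to $y$, the new $(x,y)$ entry is $\omega(p)(F(p)-\bar F)$. The squares of these entries sum to at most $C\theta$. The remaining rows add at most $Cd^{52}$, which completes the induction.
\end{IEEEproof}

\subsection{Structure of the feasible set}

Say that a matrix $Y$ has \emph{residual} $\xi$ if, for each $k\in\Omega$, there is $\lambda_k$ with $\|Yv_k-\lambda_kv_k\|_\infty\le\xi/\sqrt N$. Adding a multiple of $A$ preserves this property. Elements of $\cK$ have residual $0$, and positive residuals will account for noise. Put
\[
\tau:=\sqrt\mu\,\big(\gamma+d^{-3/2}\big).
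\]

\begin{proposition}\label{P:feasible}
Let $Y$ be symmetric, with zero diagonal, residual $\xi$, and negative entries only on edges of $G$. Let $\rho=\|Y\|_{M(\infty)}$. Then there is $b\in\mathbb R$ such that:\\
a) $\|Y-bA\|_\infty\le C(\tau\rho+\mu\xi)$; and\\
b) every row of $Y-bA$ has $\ell_2$ norm at most $C(\tau\rho+\rho/d+\mu\xi)$.
\end{proposition}
\begin{IEEEproof}
By homogeneity we may take $\rho=1$. For every $k\le N$, write $Yv_k=\delta_kv_k+w_k$ with $w_k\perp v_k$. Then $Y_0:=\sum_k\delta_kv_kv_k^T$ is the orthogonal projection of $Y$ onto the span of the $v_kv_k^T$, and $Y-Y_0=\sum_kw_kv_k^T$.

Fix nodes $x,y$ and let $B=Y(e_xe_y^T-e_ye_x^T)$, so that $\|B\|_1\le2$. Then
\[
v_k^TBv_k=(Yv_k)(x)\,v_k(y)-(Yv_k)(y)\,v_k(x)=w_k(x)v_k(y)-w_k(y)v_k(x).
\]
The middle expression is unchanged if $Yv_k$ is replaced by $Yv_k-\lambda_kv_k$. For $k\in\Omega$ its modulus is therefore at most $2\sqrt\mu\,\xi/N$. With $\beta:=\gamma+\sqrt\mu\,\xi$, inequality \eqref{E:gamma} gives
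\[
\sum_{k=1}^N\big(w_k(x)v_k(y)-w_k(y)v_k(x)\big)^2\le C\beta^2/N .
\]
Sum over $y$. The cross terms vanish because $w_k\perp v_k$, and we obtain $\sum_kw_k(x)^2\le C\beta^2$. Thus every row of $Y-Y_0$ has $\ell_2$ norm at most $C\beta$.

The matrix $Y_0$ commutes with $A$, and $\|Y-Y_0\|_{M(2)}\le2$. Applying \eqref{E:power} to $Y-Y_0$ gives $\|AY-YA\|_\F\le C\beta\sqrt{dN}+Cd$. Proposition~\ref{P:comm} now provides $q$ with
\[
\|Y_0-q(A)\|_\F\le\|Y-q(A)\|_\F\le C\sqrt N\,(\beta+d^{-3/2}),
\]
where the first inequality holds because the projection fixes $q(A)$. Row $x$ of a matrix $\sum_ka_kv_kv_k^T$ has squared norm $\sum_ka_k^2v_k(x)^2\le(\mu/N)\sum_ka_k^2$. Apply this to $Y_0-q(A)$ and add the bound for $Y-Y_0$. Every row of $Y-q(A)$ then has $\ell_2$ norm at most
\[
C\sqrt\mu\,(\beta+d^{-3/2})=C(\tau+\mu\xi).
\]

It remains to discard the higher powers in $q$. For $x\ne y$ and $2\le\ell\le23$, the bound on common neighbors in G-3) gives
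\[
(A^\ell)_{xy}=\sum_z(A^{\ell-2})_{xz}(A^2)_{zy}\le Cd^{\ell-2}+Cd\,(A^{\ell-2})_{xy}.
\]
Starting from $(A^0)_{xy}=0$ and $A_{xy}\le\kappa$, induction yields $(A^\ell)_{xy}\le Cd^{\ell-2}$. Take $b=b_1/d$. The off-diagonal part of $q(A)-bA$ has entries of modulus at most $Cd^{-2}\le C\tau$. Its rows have $\ell_1$ norm at most $C$, and hence $\ell_2$ norm at most $C/d$. Since $Y-bA$ has zero diagonal, both claims follow.
\end{IEEEproof}

We also use the following bound on row sums. Suppose that the entries of $\sqrt N\,u$ lie in $[1/(2\kappa),2\kappa]$, that $Y\ge0$ entrywise, and that $\|Yu-\lambda u\|_\infty\le\xi/\sqrt N$. Then
\begin{equation}\label{E:rows}
\|Y\|_{M(\infty)}\le C\big(\|Y\|_1/N+\xi\big).
\end{equation}
Indeed, the row with the smallest sum gives $|\lambda|\le C(\|Y\|_1/N+\xi)$, and every row sum is at most $C(|\lambda|+\xi)$.

\subsection{Tightness of the relaxation}

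\begin{theorem}\label{T:main}
There is $c=c(\kappa)>0$ such that the following hold for every admissible $G$ with $\mu\le cd$.\\
a) If $\mu\gamma^2\le c/d$, then $\bar A$ is the unique solution of \eqref{E:l0}.\\
b) If $\mu\gamma^2\le c/d^2$, then $\bar A$ is also the unique solution of \eqref{E:l1}, so that $S_1^*=S_0^*=\bar A$. More generally, every $S\in\cS$ with residual $\xi$, $\max_jS_{j1}=1$ and $\|S\|_1\le\|\bar A\|_1$ satisfies
\begin{equation}\label{E:stable}
\|S-\bar A\|_\infty\le C\mu\xi .
\end{equation}
\end{theorem}
\begin{IEEEproof}
a) Let $S\in\cK$ with $\|S\|_0\le\|A\|_0$. Some row $x_0$ of $S$ has at most $2d$ nonzero entries. Choose $a\in\mathbb R$ to minimize $\rho=\|S-aA\|_{M(\infty)}$. Apply Proposition~\ref{P:feasible}b) to $S-aA$. It gives a matrix $Z=S-(a+b)A$ whose rows have $\ell_2$ norm at most $C(\tau+1/d)\rho$. Put $\zeta=\sqrt d\,(\tau+1/d)\rho$.

Negative entries of $Z$ occur only on edges, so the negative part of each row has $\ell_1$ norm at most $C\zeta$. Row $x_0$ of $Z$ has at most $4d$ nonzero entries, so its whole $\ell_1$ norm is at most $C\zeta$. Since $1\in\Omega$, we have $Zv_1=\lambda v_1$ for some $\lambda$. By G-1), row $x_0$ of this equation gives $|\lambda|\le C\zeta$. The other rows of the equation then bound the positive part of each row of $Z$ by $C\zeta$. By the choice of $a$,
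\[
\rho\le\|Z\|_{M(\infty)}\le C\big(\gamma\sqrt{\mu d}+\sqrt\mu/d+d^{-1/2}\big)\rho\le\rho/2
\]
when $c$ is small. Hence $\rho=0$, and $S$ is a multiple of $A$.

b) It suffices to prove \eqref{E:stable}. Let $a\ge0$ be the minimum of $S_{xy}/\bar A_{xy}$ over the edges of $G$, and let $Y=S-a\bar A$. Then $Y\ge0$, and $Y$ vanishes on some edge. From $\|S\|_1=a\|\bar A\|_1+\|Y\|_1$ we get $a\le1$ and $\|Y\|_1\le C(1-a)Nd$. By \eqref{E:rows} with $u=v_1$,
\[
\rho:=\|Y\|_{M(\infty)}\le C\big((1-a)d+\xi\big).
\]
Apply Proposition~\ref{P:feasible}a). The edge where $Y$ vanishes shows that $|b|\le C(\tau\rho+\mu\xi)$. Since $\tau d\le2\sqrt c$, for small $c$ we obtain
\[
\|Y\|_\infty\le C(\tau\rho+\mu\xi)\le\tfrac12(1-a)+C\mu\xi .
\]
On the other hand, $1=\max_jS_{j1}\le a+\|Y\|_\infty$. Hence both $1-a$ and $\|Y\|_\infty$ are at most $C\mu\xi$. As $S-\bar A=Y-(1-a)\bar A$, this proves \eqref{E:stable}.
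\end{IEEEproof}

With a complete set of templates, the only hypothesis on the eigenvectors beyond admissibility is $\mu\le cd$. Neither the program nor the proof uses integrality of the weights.

\begin{remark}[Normalized Laplacians]
Let $G$ be unweighted and admissible, with degree matrix $D$ and normalized Laplacian $L$. The matrix $d(I-L)=dD^{-1/2}AD^{-1/2}$ has the support of $A$, weights in $[1/2,2]$, and leading eigenvector proportional to $D^{1/2}\mathbf 1$. It is within $2\kappa\sqrt d$ of a rank-one matrix in spectral norm. It is therefore admissible with constant $2\kappa$. Theorem~\ref{T:main} then applies to $I-L$, with $\mu$ and $\gamma$ defined from the eigenvectors of $L$. We do not estimate this $\mu$ for ER graphs.
\end{remark}

\section{Noisy and Incomplete Templates}\label{S:imperfect}

\subsection{Errors in the templates}

Given estimates $\hat v_k$ for $k\in\Omega$ and a tolerance $\epsilon$, we replace \eqref{E:l1} by
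\begin{equation}\label{E:noisy}
\min_{S,\lambda}\ \|S\|_1\quad\text{s. to}\quad S\in\cS,\quad\max\nolimits_jS_{j1}=1,\quad
\|S\hat v_k-\lambda_k\hat v_k\|_\infty\le\frac{\epsilon\|S\|_1}{N^{3/2}}\ \ (k\in\Omega).
\end{equation}
The last constraints are homogeneous, and $\|S\|_1$ is linear on $\cS$. So \eqref{E:noisy} again reduces to $N-1$ linear programs.

\begin{proposition}\label{P:noise}
Assume the hypotheses of Theorem~\ref{T:main}b). If $\epsilon\le1$ and $\|\hat v_k-v_k\|_\infty\le\epsilon/(8\kappa^2\sqrt N)$ for all $k\in\Omega$, then \eqref{E:noisy} is feasible and every solution $\hat S$ satisfies $\|\hat S-\bar A\|_\infty\le C\mu d\,\epsilon$.
\end{proposition}
\begin{IEEEproof}
We have $\|A\hat v_k-\alpha_k\hat v_k\|_\infty\le4\kappa d\|\hat v_k-v_k\|_\infty$ and $\|A\|_1\ge Nd/(2\kappa)$. Hence $\bar A$ is feasible, and $\|\hat S\|_1\le\|\bar A\|_1\le CNd$. By \eqref{E:rows} with $u=\hat v_1$, we get $\|\hat S\|_{M(\infty)}\le Cd$. Since $\|\hat v_k\|_\infty\ge1/(2\sqrt N)$, the constraints also give $|\lambda_k|\le Cd$. Replacing $\hat v_k$ by $v_k$ in the constraints shows that $\hat S$ has residual $Cd\epsilon$. Now apply \eqref{E:stable}.
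\end{IEEEproof}

\subsection{Random subsets of templates}

Call $\Omega$ \emph{$K$-random} if it is the union of $\{1\}$ and a uniformly random $K$-element subset of $\{1,\dots,N\}$, where $1\le K\le N$. The subset is chosen independently of the graph and its eigenbasis.

\begin{proposition}\label{P:sample}
If $\Omega$ is $K$-random, then w.h.p. $\gamma^2\le C\mu^2\log^3N/K$.
\end{proposition}
\begin{IEEEproof}
For $B\ne0$, let $f(k)=Nv_k^TBv_k/(\mu\|B\|_1)$. This function is a convex combination of the $2N^2$ functions $k\mapsto\pm Nv_k(x)v_k(y)/\mu$, which are bounded by $1$. For each power of two $t\in[1/N,1]$, let $\mathcal G_t$ be the set of averages of $m=\lceil32t^{-2}\log(4N)\rceil$ of these functions. Then $\log|\mathcal G_t|\le Ct^{-2}\log^2N$.

Draw $m$ functions independently according to the weights of the convex combination. By Hoeffding's inequality \cite{Hoeffding}, their average differs from $f$ by more than $t/4$ at a given $k$ with probability at most $1/(2N)$. So some $g\in\mathcal G_t$ has $\|f-g\|_\infty\le t/4$, and
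\begin{equation}\label{E:levels}
\{|f|>t\}\subseteq\{|g|>3t/4\}\subseteq\{|f|>t/2\}.
\end{equation}

A fixed set of $uN$ indices misses $\Omega$ with probability at most $e^{-uK}$. By a union bound over $t$ and $g\in\mathcal G_t$, w.h.p. every set $\{|g|>3t/4\}$ that misses $\Omega$ has at most $CN\log^2N/(t^2K)$ elements. Assume this event, which does not depend on $B$.

Let $h=\max_{k\in\Omega}|f(k)|$, and let $t_0$ be the smallest power of two with $t_0\ge\max(2h,1/N)$. For $t_0\le t\le1$ the sets in \eqref{E:levels} miss $\Omega$. Summing over these powers of two,
\[
\frac1N\sum_kf(k)^2\le t_0^2+\sum_{t_0\le t\le1}4t^2\,\frac{|\{|f|>t\}|}{N}\le16h^2+\frac4{N^2}+\frac{C\log^3N}{K}.
\]
Multiplying by $\mu^2\|B\|_1^2/N^2$ gives \eqref{E:gamma} with the stated $\gamma$.
\end{IEEEproof}

The two parts of Theorem~\ref{T:main} thus apply when $K\ge C\mu^3d\log^3N$ and $K\ge C\mu^3d^2\log^3N$, respectively. Neither power of $d$ can be lowered.

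\begin{proposition}\label{P:converse}
a) If $G$ has more than $N|\Omega|$ edges, then $\bar A$ does not solve \eqref{E:l0}.\\
b) If $\Omega$ is $K$-random with $K\le cd^2/(\mu^2\log N)$, then w.h.p. $\bar A$ does not solve \eqref{E:l1}.
\end{proposition}
\begin{IEEEproof}
a) Counting equations, there is a symmetric $Z\ne0$ supported on the edges with $Zv_k=0$ for all $k\in\Omega$. It has a negative entry because $Zv_1=0$. Take the largest $t$ with $S=A+tZ\ge0$. Then $S\in\cK$ and $\|S\|_0<\|A\|_0$. The first column of $S$ is nonzero because $Sv_1=\alpha_1v_1$, so $S$ can be normalized.

b) Let $Q=I-\sum_{k\in\Omega}v_kv_k^T$ and $\nu=4\mu\sqrt{K\log N}\le4\sqrt c\,d$. For $x\ne y$, the $N$ numbers $v_k(x)v_k(y)$ sum to zero and are bounded by $\mu/N$. Hoeffding's inequality for sampling without replacement shows that w.h.p. $|Q_{xy}|\le\nu/N$ for all $x\ne y$. Moreover, all entries of the projector $I-Q$ are bounded by $\delta:=\mu(K+1)/N\le2d^2/N$. Consider
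\[
S=4\kappa^2\nu\,v_1v_1^T+Q(e_1e_2^T+e_2e_1^T)Q-QDQ
\]
with $D$ diagonal. Each $v_k$ with $k\in\Omega$ is an eigenvector of $S$.

The entries of the first term lie in $[4\nu/N,C\nu/N]$. Those of the second term have modulus at most $2\nu/N$, except at $(1,2)$ and $(2,1)$, where they lie in $[(1-\delta)^2,2]$. For the third term, $\|QDQ-D\|_\infty\le3\delta\|D\|_\infty$. The linear map sending $D$ to the diagonal of $QDQ$ is therefore invertible, with inverse of $\ell_\infty$ norm at most $2$. Choose $D$ so that $S$ has zero diagonal. Then $\|D\|_\infty\le C\nu/N$, and the off-diagonal entries of $QDQ$ have modulus at most $C\delta\nu/N\le\nu/N$.

It follows that $S\in\cK$, $S_{21}\ge1/2$ and $\|S\|_1\le C\nu N$. After normalization, the cost of $S$ is at most $C\sqrt c\,Nd$. For small $c$ this is less than $\|\bar A\|_1\ge Nd/(2\kappa^2)$.
\end{IEEEproof}

\section{Random Graph Ensembles}\label{S:random}

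Let $G$ now be either an ER graph with edge probability $d/N$ or a uniformly random simple $d$-regular graph. The weights are $1$, and
\begin{equation}\label{E:range}
\log^{10}N\le d\le N^{1/80}.
\end{equation}
We use the following known facts, each of which holds w.h.p. in this range.
\begin{itemize}
\item[(i)] All degrees are $(1+o(1))d$, by the Chernoff bound. All eigenvalues except $\alpha_1$ have modulus $O(\sqrt d)$; see \cite{FO} for ER graphs and \cite{CGJ} for regular graphs.
\item[(ii)] For ER graphs, $\|v_k\|_\infty\le(\log N)^{9/2}/\sqrt N$ for all $k\ne1$, and $\|\sqrt N\,v_1-\mathbf 1\|_\infty=O((\log N)^{9/8}/\sqrt d)$. This is \cite[Theorem~2.16]{EKYY} with its parameter $\xi$ set to $9/8$; see \cite[Remark~2.4]{EKYY} for graphs without loops.
\item[(iii)] For regular graphs, $v_1$ is constant and $\|v_k\|_\infty=O(\log^2N/\sqrt N)$ for all $k$ \cite[Corollary~1.2]{BKY}.
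\end{itemize}

\begin{proposition}\label{P:random}
There is an absolute constant $\kappa$ such that, in both models, w.h.p. $G$ is admissible and $\mu\le\log^9N$.
\end{proposition}
\begin{IEEEproof}
Facts (i)--(iii) give connectivity, G-1), G-2) and the bound on $\mu$. For the other conditions we use
\begin{equation}\label{E:subgraph}
\mathbb P(H\subseteq G)\le p^{|H|},\qquad p:=2d/N,
\end{equation}
for every set $H$ of at most $Nd/10$ edges. This is clear for ER graphs. For regular graphs it follows from a standard switching. Take a graph containing $H$ and an edge $xy\notin H$. Choose an oriented edge $ab\notin H$ with $\dist(a,x)>1$ and $\dist(b,y)>1$, and replace $xy,ab$ by $xa,yb$. There are at least $Nd/2$ choices. Each resulting graph contains $H$ and arises in at most $d^2$ ways. So $\mathbb P(xy\in G\mid H\subseteq G)\le p$, and \eqref{E:subgraph} follows by induction.

\emph{Condition G-3).} The expected number of copies of $K_{2,3}$ is $O(d^6/N)=o(1)$. If $x$ is not tame, it lies in a connected subgraph with $j\le51$ nodes and $j$ edges, formed by two paths of a breadth-first tree and one more edge. By \eqref{E:subgraph}, the expected number of such subgraphs is $O(d^{51})$. Markov's inequality gives G-3).

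\emph{Condition G-4).} Let $n=\lceil N/\sqrt d\rceil$, and cover the nodes by at most $2\sqrt d$ fixed blocks of size $n$. Given $\pi,\sigma$ and blocks $J,J'$, scan in lexicographic order the pairs $(x,x')\in J\times J'$ that satisfy \eqref{E:link}. For each pair choose a shortest path $P$ from $x$ to $x'$ and a shortest path $P'$ from $\pi(x)$ to $\sigma(x')$. These paths are disjoint, since $\dist(x,\pi(x))>22$. Maintain an edge set $H$, initially empty. If each of $P$ and $P'$ has an edge outside $H$, \emph{accept} the pair and add both paths to $H$.

We claim that w.h.p. fewer than $3n$ pairs are accepted, simultaneously for all $\pi,\sigma,J,J'$. By G-1) we need only consider sets $H$ of maximum degree at most $2d$. For such an $H$ and two given nodes,
\begin{equation}\label{E:newpath}
\sum_{P\not\subseteq H}p^{|P\setminus H|}\le\sum_{\ell=1}^{11}\sum_{i=1}^{\ell}(2d+Np)^{i-1}\,p\,(2d)^{\ell-i}\le\frac{Cd^{11}}N ,
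\end{equation}
where $P$ ranges over the paths of length at most $11$ that join the two nodes in the complete graph. To see this, let $i$ be the position of the last edge of $P$ outside $H$. Each earlier step either follows $H$ or uses a new edge of weight $p$. The later steps can be traced backwards through $H$ from the given endpoint.

Now take a union bound over the two blocks, the restrictions $\pi|_J$ and $\sigma|_{J'}$, the set of the first $3n$ accepted pairs, and their $6n$ paths. The set of pairs determines their order. Each path has an edge that is in none of the earlier paths. The union has at most $66n\le Nd/10$ edges. By \eqref{E:subgraph} and \eqref{E:newpath}, the total probability is at most
\[
4d\,N^{2n}\binom{n^2}{3n}\Big(\frac{Cd^{11}}N\Big)^{6n}\le4d\Big(\frac{Cd^{66}}N\Big)^{n}=o(1).
\]
This proves the claim.

At the end of the scan, $H$ therefore spans a set $U$ of at most $132n$ nodes. By G-1) and G-2), the adjacency matrix induced on $U$ has spectral norm at most $C\sqrt d+Cd|U|/N\le C\sqrt d$. Hence $H$ contains at most $Cnd^{11/2}$ walks of lengths $1,\dots,11$. Every scanned pair has one of its two paths inside $H$, and either path determines the pair. At most $2n$ pairs have a path of length zero. So at most $Cnd^{11/2}$ pairs were scanned. Summing over the at most $4d$ choices of $J,J'$ gives the bound $CNd^6$. Enlarging $\kappa$ completes the proof.
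\end{IEEEproof}

\begin{theorem}\label{T:random}
Let $G$ be an ER or random regular graph with $d$ as in \eqref{E:range}, and let $\Omega$ be $K$-random. Each of the following holds w.h.p., with absolute constants $c$ and $C$.\\
a) If $K\ge d\log^{31}N$, then $A$ is the unique solution of \eqref{E:l0}. If $K\le d/3$, it is not a solution.\\
b) If $K\ge d^2\log^{31}N$, then $A$ is the unique solution of \eqref{E:l1}, so $S_1^*=S_0^*=A$. If $K\le d^2/\log^{20}N$, it is not a solution.\\
c) Let $K\ge d^2\log^{31}N$. For all $\epsilon\le1$ and all estimates with $\|\hat v_k-v_k\|_\infty\le c\epsilon/\sqrt N$ for $k\in\Omega$, every solution of \eqref{E:noisy} satisfies
\[
\|\hat S-A\|_\infty\le C\epsilon\,d\log^9N .
\]
In particular, rounding $\hat S$ returns $A$ when $\epsilon\le1/(d\log^{10}N)$.
\end{theorem}
\begin{IEEEproof}
By Propositions~\ref{P:sample} and~\ref{P:random}, w.h.p. $G$ is admissible, $\mu\le\log^9N=o(d)$, and $\mu\gamma^2\le C\log^{30}N/K$. The recovery statements follow from Theorem~\ref{T:main} and Proposition~\ref{P:noise}. The failure statements follow from Proposition~\ref{P:converse}, since $G$ has $(1+o(1))Nd/2$ edges and $\mu^2\log N\le\log^{19}N$.
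\end{IEEEproof}

The case $K=N$ is the setting of \cite[Theorem~1]{SMMR}. For random regular graphs the hypotheses of that theorem fail by Proposition~\ref{P:regular}, whereas \eqref{E:l1} is exact with a vanishing fraction of the templates.

\section{Conclusions}

We replaced the certificate condition for topology inference from spectral templates by conditions that sparse ER and regular graphs satisfy with high probability. For these graphs, up to logarithmic factors, $d$ random templates are necessary and sufficient for the true graph to be the sparsest consistent one. For the relaxation \eqref{E:l1} to find it, the corresponding number is $d^2$.

The results are asymptotic, so they do not replace the certificate of \cite{SMMR} on a given small instance. We have not optimized the logarithmic powers or the exponent $1/80$. The proofs use the leading eigenvector, and we have not shown that a band of consecutive eigenvectors has small $\gamma$. It remains open whether a stable polynomial-time method succeeds when $K$ lies between $d$ and $d^2$.

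\end{document}
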